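\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Rh}{\widehat{\mathbf{R}}_n}
\newcommand{\Rt}{\widetilde{\mathbf{R}}}
\newcommand{\Yh}{\widehat{\mathbf{Y}}}
\allowdisplaybreaks

\begin{document}

\title{Sharp limits on the number of rescalings of a high dimensional sample correlation matrix under elliptical structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Rh$ be the sample correlation matrix of $n$ elliptical observations whose dimension is proportional to $n$. Chen, Zheng and Zou gave a joint central limit theorem (CLT) for linear spectral statistics of $\Rh\m M_1,\ldots,\Rh\m M_K$ with $K$ fixed, and used it to calibrate the maximum of two tests. We determine how fast $K$ may grow when the population correlation matrix, the $\m M_j$ and the $\m M_j^{-1}$ have bounded norms, and the Gaussian approximation uses finite-sample moments. If the standardized squared radius has three moments and the variances of the statistics are bounded below, the joint CLT over rectangles holds for $\log K=o(n^{2/3})$. An example with an explicit limiting error shows that it fails at $\log K\asymp n^{2/3}$. The maximum of the Frobenius-norm tests has a larger threshold. With only $2+\varepsilon$ moments it keeps its level for $\log K=o(n)$, while at $\log K\asymp n$ its size can be arbitrarily close to one. The main tool is a second order Poincar\'e inequality for expected maxima with the optimal dependence on $K$.
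\end{abstract}

\noindent\textbf{Key words.} sample correlation matrix, linear spectral statistics, elliptical structure, joint central limit theorem, maximum-type test, second order Poincar\'e inequality.

\section{Introduction}

Let $\m y_1,\ldots,\m y_n$ be \emph{independent and identically distributed} (i.i.d.) vectors in $\mathbb R^p$ with covariance matrix $\boldsymbol\Sigma$, and let $\m S_n=(n-1)^{-1}\sum_i(\m y_i-\overline{\m y})(\m y_i-\overline{\m y})^\top$. The population and sample correlation matrices are
\[
\m R=[\diag\boldsymbol\Sigma]^{-1/2}\boldsymbol\Sigma[\diag\boldsymbol\Sigma]^{-1/2},\qquad
\Rh=[\diag\m S_n]^{-1/2}\m S_n[\diag\m S_n]^{-1/2}.
\]
A deterministic positive definite matrix $\m M$ is called a rescaling, and $\tr g(\Rh\m M)$ is a \emph{linear spectral statistic} (LSS).

For $p$ proportional to $n$, the limiting spectrum of $\Rh$ was found in \cite{jiang,elk}. The \emph{central limit theorem} (CLT) for its LSSs was proved in \cite{gao} for $\m R=\m I_p$ and in \cite{yzz} for general $\m R$. The rescaling $\m M=\m R^{-1}$ was treated in \cite{yltz}, and \cite{lly} gave a joint CLT for several dependent sample covariance matrices. Chen, Zheng and Zou \cite{czz} allowed a general $\m M$ and gave the joint limit of LSSs of $\Rh\m M_1,\ldots,\Rh\m M_K$. In these CLTs the number of statistics is fixed.

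The reason for using several rescalings comes from testing $H_0:\m R=\m R_0$. Each rescaling gives a statistic
\begin{equation}\label{TM}
T(\m M)=\tr\big[\{(\Rh-\m R_0)\m M\}^2\big].
\end{equation}
The choice $\m M=\m I_p$ is the statistic of \cite{zcgz}, and $\m M=\m R_0^{-1}$ is that of \cite{yltz}. The simulations in \cite{czz} show that neither dominates the other, so that paper standardizes both, takes the larger one, and reads the critical value from a bivariate normal law. The same reasoning suggests adding further rescalings, one for each kind of alternative. We ask where this has to stop.

We work with the elliptical structure and the norm bounds of \cite{czz}, and compare the statistics with a Gaussian vector built from their finite-sample moments. There are two thresholds.
\begin{itemize}
\item For general LSSs the threshold is $\log K\asymp n^{2/3}$. Below it, the joint CLT holds uniformly over rectangles, provided that the standardized squared radius has three moments and the variances are bounded below (Theorem \ref{thclt}). At $\log K\sim\kappa n^{2/3}$ we construct, for every population in the model, rescalings for which the nominal error probability $\alpha$ becomes $1-(1-\alpha)^{\cosh(4\kappa^{3/2}/3)}$ (Theorem \ref{thex}).
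\item For the statistics (\ref{TM}) the threshold is $\log K\asymp n$. Below it, the maximum test keeps its level under the $2+\varepsilon$ moments assumed in \cite{czz} (Theorem \ref{thtest}). For every $\kappa>0$ there are bounded families with $\log K\le\kappa n$ whose size is as close to one as we wish (Theorem \ref{thfail}).
\end{itemize}
The second threshold is larger because positivity of $\m M$ forces all the statistics (\ref{TM}) to share one Gaussian component. This component keeps their maximum from concentrating. No result below requires the covariance matrix of the statistics to be nonsingular.

Normal approximation through the Hessian of a function of Gaussian variables goes back to Chatterjee \cite{chat}, who applied it to LSSs; see also \cite{npr}. The closest earlier work on maxima is that of Koike \cite{koike}. After the smoothing in Section \ref{prep}, his Theorem 2.1, Proposition 2.1 and Lemma 2.3 lead to the ranges $\log K=o(n^{2/5})$ and $\log K=o(n^{2/3})$ in our two problems. To reach the true thresholds we prove that the expected maximum of $K$ functions with Hessians bounded by $\epsilon$ is within $155\,\epsilon\log K$ of its Gaussian value (Theorem \ref{thcomp}). For sums of independent vectors, sharp approximations over rectangles without covariance restrictions were recently obtained in \cite{cckk}. Martingales are studied in \cite{susun}, where Pr\'ekopa's theorem is used to bound derivatives, as it is here. Our additional difficulty is that the Gram matrix of the gradients is random, and an entrywise bound on its fluctuation loses the exponent. The use of skewness and Cram\'er's expansion to obtain lower bounds is known for independent coordinates \cite{fk}.

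Section 2 gives the assumptions and the inequality for maxima. Section 3 states the joint CLT, and Section 4 gives the example that limits it. Section 5 treats the testing problem. All proofs are in Section 6.

\section{Assumptions and an inequality for maxima}

The constants $C_0$ and $C_1$ below do not depend on $n$ or $j$, while $K=K_n\ge2$ may grow.

\begin{assumption}\label{a1}
We have $\m y_i=\rho_i\boldsymbol\Gamma\m u_i+\boldsymbol\nu$, where $\boldsymbol\Gamma$ is a deterministic invertible matrix and $\m u_i$ is uniform on the unit sphere and independent of $\rho_i\ge0$. For some $\tau\ge0$ and $q\in(2,3]$,
\[
\E\rho_i^2=p,\qquad \E\rho_i^4=p^2+\tau p+o(p),\qquad \E\big|(\rho_i^2-p)/\sqrt p\,\big|^q\le C_0 .
\]
\end{assumption}

\begin{assumption}\label{a2}
$p/n\to y\in(0,\infty)$, and the spectral norm satisfies $\|\m R\|\le C_0$.
\end{assumption}

\begin{assumption}\label{a3}
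$\m M_1,\ldots,\m M_K$ are deterministic and positive definite, with $\|\m M_j\|\le C_1$ and $\|\m M_j^{-1}\|\le C_1$.
\end{assumption}

\begin{assumption}\label{a4}
$g_j\in C^5(\mathbb R)$ and $|g_j^{(k)}(x)|\le C_1(1+|x|)^{C_1}$ for $0\le k\le5$.
\end{assumption}

Gaussian data satisfy Assumption \ref{a1} with $\tau=2$ and $q=3$. Let $\boldsymbol\rho=(\rho_1,\ldots,\rho_n)$ and $\mathcal E=\{\max_i|\rho_i^2/p-1|\le1/2\}$. By Markov's inequality, $\Pb(\mathcal E^c)=O(n^{1-q/2})$. The \emph{Gaussian counterpart} of a vector $\m L$ of statistics is
\begin{equation}\label{counter}
\m Z\sim N(\boldsymbol\mu,\boldsymbol\Omega),\qquad
\boldsymbol\mu=\E[\m L\mid\mathcal E],\qquad
\boldsymbol\Omega=\E[\Cov(\m L\mid\boldsymbol\rho)\mid\mathcal E].
\end{equation}
The conditioning keeps rare large radii from inflating the moments. We write $\sigma_j^2=\Omega_{jj}$ and
\[
d(\m L,\m Z)=\sup_{A}|\Pb(\m L\in A)-\Pb(\m Z\in A)|,
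\]
where $A$ ranges over the rectangles $\prod_j[a_j,b_j]$.

Both of our positive results rest on the following inequality, which does not involve the assumptions above.

\begin{theorem}\label{thcomp}
Let $X\sim N(0,\m I_N)$, and let $f_1,\ldots,f_K\in C^2(\mathbb R^N)$ satisfy $\sup_x\|\nabla^2f_j(x)\|\le\epsilon$. Let $\m Z$ be Gaussian with the same mean and covariance matrix as $(f_j(X))_{j\le K}$. Then
\[
\Big|\E\max_{j\le K}f_j(X)-\E\max_{j\le K}Z_j\Big|\le155\,\epsilon\log K .
\]
\end{theorem}

The bound does not depend on $N$, the gradients or the covariance matrix. Its order is optimal: for $f_j(x)=\epsilon x_j^2/2$ the left side is $(1+o(1))\epsilon\log K$.

\section{Joint central limit theorem for a growing number of rescalings}

Let $\m L=(L_1,\ldots,L_K)$, where $L_j=\tr g_j(\Rh\m M_j)$ is the sum of $g_j$ over the eigenvalues of $\Rh\m M_j$. Let $\m Z$ be its Gaussian counterpart.

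\begin{theorem}\label{thclt}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $\min_j\sigma_j\ge c_0>0$. Then, for all large $n$,
\[
d(\m L,\m Z)\le C\left\{\frac{(\log K)^{3/2}}{n}+\frac{(\log K)^{1/2}}{n^{1-2/q}}\right\}^{1/2},
\]
where $C$ depends only on $c_0,C_0,C_1,q,y$. Hence $d(\m L,\m Z)\to0$ if $\log K=o(n^{2-4/q})$. For $q=3$ this condition is $\log K=o(n^{2/3})$.
\end{theorem}

\begin{remark}
We use finite-sample moments because an error of order $(\log K)^{-1/2}$ in the means can already change the probability of a rectangle. Limits without rates are therefore not enough. The linear independent component structure of \cite{czz} is not covered here, apart from the Gaussian case.
\end{remark}

\section{An example at the threshold}

The exponent $2/3$ cannot be raised for any population in the model, even with $g_j(x)=x$.

\begin{theorem}\label{thex}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Fix $\kappa>0$ and let $K=\lceil\exp(\kappa n^{2/3})\rceil$. There are deterministic matrices with
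$\m I_p\preceq\m M_j\preceq\{1+(2+\sqrt y)^2\}\m I_p$
such that the statistics $L_j=\tr(\Rh\m M_j)$ have the following properties.
\begin{itemize}
\item[(1)] $\max_j|\sigma_j^2-2y^2|\to0$.
\item[(2)] Let $\alpha\in(0,1)$ and let $t_\alpha$ be the $(1-\alpha)$-quantile of $\max_j|Z_j-\mu_j|$. Then
\[
\Pb\Big(\max_j|L_j-\mu_j|>t_\alpha\Big)\longrightarrow1-(1-\alpha)^{\cosh(4\kappa^{3/2}/3)}>\alpha .
\]
\end{itemize}
\end{theorem}

\begin{remark}
A family can be enlarged by repeating its members. Thus, for $q=3$, the convergence $d(\m L,\m Z)\to0$ holds for all families allowed in Theorem \ref{thclt} if and only if $\log K_n=o(n^{2/3})$. For $q<3$ we do not decide the range between $n^{2-4/q}$ and $n^{2/3}$.
\end{remark}

\section{An application}

Consider testing $H_0:\m R=\m R_0$ with $T_j=T(\m M_j)$, $j\le K$. Let $\m Z$ be the Gaussian counterpart of $\m T=(T_1,\ldots,T_K)$ under $H_0$. The extension of the test in \cite{czz} has the rejection region
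\begin{equation}\label{test}
\Big\{\max_{j\le K}\sigma_j^{-1}|T_j-\mu_j|>t_\alpha\Big\},
\end{equation}
where $t_\alpha$ is now the $(1-\alpha)$-quantile of $\max_j\sigma_j^{-1}|Z_j-\mu_j|$.

\begin{theorem}\label{thtest}
Suppose that Assumptions \ref{a1}--\ref{a3} and $H_0$ hold.
\begin{itemize}
\item[(1)] There are $c,C>0$, depending only on $C_0,C_1,q,y$, such that for all large $n$ we have $\min_j\sigma_j\ge c$ and
\[
d(\m T,\m Z)\le C\left\{\frac{\log K}{n}+\frac1{n^{1-2/q}}\right\}^{1/2}.
\]
\item[(2)] If $\log K=o(n)$, the size of the test (\ref{test}) tends to $\alpha$. This remains true when $\boldsymbol\mu$, $\boldsymbol\Omega$ and $t_\alpha$ are computed under any other radial law that satisfies Assumption \ref{a1} with the same $\tau$.
\end{itemize}
\end{theorem}

So the calibration needs only $\m R_0$ and $\tau$, as in \cite{czz}. It remains valid, for example, on a grid of rescalings with $o(n/\log n)$ parameters and polynomially many values of each parameter. The next theorem shows that the condition $\log K=o(n)$ is optimal for every $q$.

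\begin{theorem}\label{thfail}
Suppose that Assumptions \ref{a1} and \ref{a2} and $H_0$ hold. Let $\kappa>0$ and $\alpha,\gamma\in(0,1)$. There are a constant $\eta>0$, not depending on $n$, and deterministic unit vectors $\m v_2,\ldots,\m v_K$, with $\log K\le\kappa n$ for large $n$, such that the test (\ref{test}) based on
\[
\m M_1=\m I_p,\qquad \m M_j=\m I_p+\eta\,\m v_j\m v_j^\top\quad(2\le j\le K)
\]
has size at least $\gamma$ for all large $n$.
\end{theorem}

\section{Proofs of Theorems \ref{thcomp}, \ref{thclt}, \ref{thex}, \ref{thtest} and \ref{thfail}}

\subsection{Some preparatory work}\label{prep}

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is large. We write $\|\cdot\|_r$ for the Schatten norm and identify vectors with diagonal matrices. We use without further comment the Gaussian Poincar\'e inequality $\Var f(X)\le\E|\nabla f(X)|^2$, Gaussian concentration, and the usual results on the largest singular value of a Gaussian matrix.

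\emph{From now on the radii are conditioned on $\mathcal E$.} This changes probabilities by $O(n^{1-q/2})$, which is harmless since $n^{1-q/2}\le n^{2/q-1}$. The variables $h_i=\rho_i^2/p-1$ remain i.i.d., and Assumption \ref{a1} gives
\begin{equation}\label{hmom}
|h_i|\le\tfrac12,\qquad \E|h_i|^q+|\E h_i|\le Cn^{-q/2},\qquad n\E h_i^2\to\tau/y .
\end{equation}
Write $\m u_i=\m x_i/|\m x_i|$, where $\m X=(\m x_1,\ldots,\m x_n)$ has i.i.d.\ $N(0,1)$ entries and is independent of $\m h=(h_i)$. Put
\[
\m Y=n^{-1/2}\m X,\qquad \m G=[\diag\boldsymbol\Sigma]^{-1/2}\boldsymbol\Gamma,\qquad \m C_n=\m I_n-n^{-1}\m 1\m 1^\top .
\]
The quantities $\max_i|h_i|$, $\max_i\big||\m x_i|^2/p-1\big|$ and $\|\diag(\m G\m Y\m C_n\m Y^\top\m G^\top)-\m I_p\|$ tend to zero in probability. Therefore
\begin{equation}\label{opnorm}
\|\Rh-\m W\|\to0\ \text{ in probability},\qquad \m W=\m G\m Y\m C_n\m Y^\top\m G^\top .
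\end{equation}
Here $n\m W$ is Wishart with scale matrix $\m R$ and $n-1$ degrees of freedom.

\subsubsection{A smooth version of the sample correlation matrix}

Consider a $C^3$ matrix-valued map $\Phi$ on a convex set of tuples of matrices. We call it \emph{regular} if $\|\Phi\|\le C$ and
\[
\|D^k\Phi[\Delta_1,\ldots,\Delta_k]\|_r\le C\prod_{i=1}^k\|\Delta_i\|_{r_i}
\qquad\text{for } 1\le k\le3,\quad \frac1r=\sum_i\frac1{r_i}\le1 .
\]
The norm of a tuple is the sum of the norms of its members. By H\"older's inequality and the chain rule, regularity is preserved by sums, products and compositions. It is also preserved by transposition and by taking a block or the diagonal, since these operations do not increase Schatten norms.

If $\phi\in C^5$ has compact support, then $\m A\mapsto\phi(\m A)$ is regular on symmetric matrices. Indeed, $\phi(\m A)=\int\widehat\phi(t)e^{it\m A}\mathrm dt$ with $|\widehat\phi(t)|\le C(1+|t|)^{-5}$, and Duhamel's formula bounds the $k$th derivative of $e^{it\m A}$ by $|t|^k\prod_i\|\Delta_i\|_{r_i}$. Finally, the trace $f$ of a regular map satisfies
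\begin{equation}\label{trace}
|Df[\Delta]|\le C\|\Delta\|_1,\quad
|D^2f[\Delta,\Delta']|\le C\|\Delta\|_2\|\Delta'\|_2,\quad
|D^3f[\Delta,\Delta,\Delta]|\le C\|\Delta\|_3^3 .
\end{equation}

Choose smooth compactly supported functions with $\chi(x)=x$ for $|x|\le2+\sqrt y$, $\psi(x)=x^{-1/2}$ on $[1/16,16]$, and $\vartheta(x)=(1+x)^{1/2}$ for $|x|\le1/2$. Let $\Yh$ be the upper right block of
$\chi\left(\begin{smallmatrix}0&\m Y\\ \m Y^\top&0\end{smallmatrix}\right)$.
For a pair $\m d=(\m D_1,\m D_2)$ of diagonal matrices of sizes $n$ and $p$, and an $n\times n$ matrix $\m F$ with $\|\m F\|\le3$, define
\begin{align*}
\m A&=\psi(\m I_n+\m D_1)(\m I_n+\m F), &
\boldsymbol\Xi&=\m G\Yh\m A\m A^\top\Yh^\top\m G^\top,\\
\m D&=\psi\big(\m I_p+\m D_2+\diag(\boldsymbol\Xi-\m G\Yh\Yh^\top\m G^\top)\big), &
\mathcal R(\m Y,\m d,\m F)&=\m D\boldsymbol\Xi\m D .
\end{align*}
The smooth version of $\Rh$ is $\Rt=\mathcal R(\m Y,\widehat{\m d},\m F_h)$, where
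\[
\widehat{\m d}=\Big(\frac np\diag(\Yh^\top\Yh)-\m I_n,\ \diag(\m G\Yh\Yh^\top\m G^\top)-\m I_p\Big),\qquad
\m F_h=\vartheta(\diag\m h)\m C_n-\m I_n .
\]
The map $\mathcal R$ is regular, and $\Rt$ is a regular function of $(\m Y,\m h)$. It is unchanged when the columns of $\m Y$ and the entries of $\m h$ are permuted together.

Let $\mathcal G$ be the event that $\|\m Y\|\le2+\sqrt y$, that all $|\m x_i|^2/p$ lie in $[1/2,2]$, and that every row $\m z$ of $\m G\m X$ has $\sum_i(z_i)_+^2$ and $\sum_i(z_i)_-^2$ in $[n/4,n]$. Each such row is $N(0,\m I_n)$, so $\Pb(\mathcal G^c)\le Ce^{-cn}$. On $\mathcal G$ the weights $w_i=\rho_i/|\m x_i|$ lie in $[1/2,\sqrt3]$. Each diagonal entry of $\boldsymbol\Xi$ then has the form
\[
n^{-1}\min_{t\in\mathbb R}\sum_i(w_iz_i-t)^2\in[1/16,6].
\]
For the lower bound, keep only the terms in which $z_i$ and $t$ have opposite signs. Consequently
\begin{equation}\label{agree}
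\Rt=\Rh\quad\text{on }\mathcal G,\ \text{for every }\m h\in[-1/2,1/2]^n .
\end{equation}

\subsubsection{A class of statistics}

We treat the LSSs and the statistics (\ref{TM}) together. Let $\m B_0$ be a deterministic symmetric matrix of bounded norm, and put
\begin{equation}\label{class}
L_j=\tr g_j\big(\m M_j^{1/2}(\Rh-\m B_0)\m M_j^{1/2}\big).
\end{equation}
The LSSs have $\m B_0=0$. The statistics (\ref{TM}) have $\m B_0=\m R_0$ and $g_j(x)=x^2$.

Let $f_j(\m X,\m h)$ be (\ref{class}) with $\Rt$ in place of $\Rh$. The argument of $g_j$ is now bounded, so $g_j$ can be cut off, and $f_j$ is the trace of a regular function of $(\m Y,\m h)$. By (\ref{trace}), uniformly in $j$,
\begin{equation}\label{der}
|\nabla_{\m X}f_j|\le C,\qquad
\|\nabla^2_{\m X}f_j\|\le\frac Cn,\qquad
|\nabla_{\m X}f_j(\m X,\m h)-\nabla_{\m X}f_j(\m X,\m h')|\le\frac{C\|\m h-\m h'\|_2}{\sqrt n}.
\end{equation}
Since $\|\Rh\|\le p$, we have $|L_j|+|f_j|\le n^C$. Hence (\ref{agree}) gives, uniformly in $\m h$,
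\begin{equation}\label{exp}
\E_{\m X}\max_j|L_j-f_j|^2\le Ce^{-cn}.
\end{equation}

\subsection{Proof of Theorem \ref{thcomp}}

The notation in this subsection is local. By scaling we may take $\epsilon=1/124$, and we must prove the bound $\frac54\log K$. We interpolate between the two vectors, and modify the smoothed maximum so that its expectation becomes monotone along the interpolation.

\emph{Step 1: the interpolation.}
Let $P_t$ be the Ornstein--Uhlenbeck semigroup, $F_t=P_tf(X)$, and $J_t$ the $K\times N$ Jacobian of $P_tf$. The Hessian of each $P_tf_j$ is bounded by $\epsilon$. Put $\Gamma_t=J_tJ_t^\top$ and $\overline\Gamma_t=\E\Gamma_t(X)$. The matrix $\Cov F_0-\Cov F_t$ has derivative $2\overline\Gamma_t$. Let $Z_t$ be a centered Gaussian vector with this covariance matrix, and define
\[
\ell(z)=\log\sum_je^{z_j},\qquad V_t(z)=\E\,\ell(z+Z_t).
\]
Then $\partial_tV_t=\langle\nabla^2V_t,\overline\Gamma_t\rangle$. We usually omit the index $t$.

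Let $\pi=\nabla V$, $\Pi=\diag\pi$, $A=\nabla^2V$ and $Q=\Pi^{-1}A$, so that $Q$ is the Jacobian of $\log\pi$. With the probability vector $s=\nabla\ell(z+Z_t)$ we have $\pi=\E s$ and $A=\Pi-\E ss^\top$. Thus $I-Q$ is a stochastic matrix, and $\|Q\|_{\infty\to\infty}\le2$. Moreover $Q$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$.

For $K\times N$ matrices $u,v$ with rows $u_k,v_l$, and a list $H=(H_1,\ldots,H_K)$ of symmetric $N\times N$ matrices, write
\[
\|u\|_\pi^2=\sum_j\pi_j|u_j|^2,\qquad \|H\|=\max_j\|H_j\|,\qquad
\mathcal T_V(H,u,v)=\sum_{j,k,l}\partial_{jkl}V\;u_k^\top H_jv_l .
\]
A $K\times K$ matrix acts on $H$ through the index $j$. We claim that
\begin{equation}\label{TV}
|\mathcal T_V(H,u,v)|\le2\|H\|\,\|Qu\|_\pi\|Qv\|_\pi .
\end{equation}
The function $\partial_j\ell=e^{z_j-\ell}$ is log-concave. By Pr\'ekopa's theorem \cite{prek}, so is its Gaussian average $\pi_j$. Hence $\nabla^2\pi_j=N_j^+-N_j^-$, where $N_j^+=\nabla\pi_j\nabla\pi_j^\top/\pi_j$ and $N_j^-\succeq0$. Since $\sum_j\pi_j=1$,
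\[
\sum_jN_j^-=\sum_jN_j^+=Q^\top\Pi Q .
\]
For any $B\succeq0$ we have $|\sum_{k,l}B_{kl}u_k^\top H_jv_l|\le\|H_j\|\,\|B^{1/2}u\|_2\|B^{1/2}v\|_2$. Applying this to $B=N_j^\pm$ and using the Cauchy--Schwarz inequality in $j$ proves (\ref{TV}).

\emph{Step 2: a change of variables.}
Fix $\lambda\in\{1/4,-1/4\}$ and let $\Theta(z)=z+\lambda\log\pi(z)$. The map $\lambda\log\pi$ is $\frac12$-Lipschitz in the maximum norm, so $\Theta$ is a diffeomorphism of $\mathbb R^K$. Define $U$ by
\[
U(\Theta(z))=V(z).
\]
Below, derivatives of $U$ are evaluated at $x=\Theta(z)$, and $\pi,A,Q$ and the derivatives of $V$ at $z$. Put $S=(I+\lambda Q)^{-1}$ and $W=QS$. Then
\begin{equation}\label{SW}
\|S\|_{\infty\to\infty}\le2,\qquad \|W\|_{\infty\to\infty}\le4,\qquad \|Wu\|_\pi\le\tfrac43\|u\|_\pi .
\end{equation}
We have $Q^\top\pi=A\m 1=0$ and $\pi^\top\partial_t\log\pi=0$. Differentiating the definition of $U$ therefore gives
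\[
\nabla U=\pi,\qquad \nabla^2U=AS=\Pi W\succeq0,\qquad \partial_tU=\langle A,\overline\Gamma\rangle .
\]
Let $\mathrm{Ent}(\pi)=-\sum_j\pi_j\log\pi_j\in[0,\log K]$. The tangent inequalities for the convex function $U$ at $\Theta(x)$, and for $V$ at $z$, give
\begin{equation}\label{UV}
\lambda\,\mathrm{Ent}(\pi(x))\le U(x)-V(x)\le\lambda\,\mathrm{Ent}(\pi(z)).
\end{equation}
So $U-V$ lies between $0$ and $\lambda\log K$.

Define $\mathcal I=W^\top\Pi W$ and $[u]=\|Wu\|_\pi=\langle\mathcal I,uu^\top\rangle^{1/2}$, regarded as functions of $x$. Since $A-\nabla^2U=\lambda\Pi W^2(I+\lambda Q)$, we have
\begin{equation}\label{slack}
\operatorname{sign}(\lambda)\,(A-\nabla^2U)\succeq\tfrac3{16}\,\mathcal I .
\end{equation}
This positive term will absorb the whole interpolation error.

\emph{Step 3: third derivatives of $U$.}
Regard $z$ and $\pi$ as functions of $x$. Their derivatives in a direction $b$ are $Sb$ and $\Pi Wb$. Their mixed second derivatives $z''$ and $\pi''$ in directions $b,b'$ satisfy
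\[
z''+\lambda\{\Pi^{-1}\pi''-(Wb)\circ(Wb')\}=0,\qquad
\pi''=\nabla^3V[\,\cdot\,,Sb,Sb']+Az'',
\]
where $\circ$ is the entrywise product. Eliminating $z''$ yields
\[
\nabla^3U[a,b,b']=\nabla^3V[Sa,Sb,Sb']+\lambda\sum_j\pi_j(Wa)_j(Wb)_j(Wb')_j .
\]
Define $\mathcal T_U$ in the same way as $\mathcal T_V$. By (\ref{TV}) and (\ref{SW}),
\begin{equation}\label{TU}
|\mathcal T_U(H,u,v)|\le\big(2\|SH\|+\tfrac14\|WH\|\big)[u][v]\le5\|H\|\,[u][v].
\end{equation}
Next, differentiating $\mathcal I_{km}=\sum_j\partial_{jk}U\,\partial_{jm}U/\partial_jU$ gives
\[
\sum_{k,m,l}\partial_l\mathcal I_{km}\,u_m^\top H_kv_l
=\mathcal T_U(H,Wu,v)+\mathcal T_U(WH,u,v)-\sum_j\pi_j(Wu)_j^\top(WH)_j(Wv)_j .
\]
The three terms are at most $20/3$, $20$ and $4$ times $\|H\|[u][v]$ in absolute value. Hence
\begin{equation}\label{TI}
\Big|\sum_{k,m,l}\partial_l\mathcal I_{km}\,u_m^\top H_kv_l\Big|\le31\|H\|\,[u][v].
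\end{equation}

\emph{Step 4: the random Gram matrix.}
Let $X^r=rX+\sqrt{1-r^2}X'$, where $X'$ is an independent copy of $X$. For $C^1$ functions whose gradients grow at most polynomially, Gaussian integration by parts gives
\begin{equation}\label{covid}
\E\,\phi_1(X)\phi_2(X^r)-\E\phi_1(X)\,\E\phi_2(X)=\int_0^r\E\langle\nabla\phi_1(X),\nabla\phi_2(X^{r'})\rangle\,\mathrm dr' .
\end{equation}
This applies below, because $J$ has linear growth and $\nabla^2U$, $\mathcal I$ and their first derivatives are bounded. Put
\[
e(r)=\E\langle\mathcal I(F_t),\Gamma(X^r)\rangle,\qquad e^*=\sup_{0\le r\le1}e(r)<\infty .
\]
Apply (\ref{covid}) to $\phi_1=\mathcal I_{km}(P_tf)$ and $\phi_2=\Gamma_{km}$, and sum over $k,m$. We have $\nabla\Gamma_{km}(X^{r'})=H_ku_m+H_mu_k$, where $u=J(X^{r'})$ and $H_k=\nabla^2P_tf_k(X^{r'})$. Use (\ref{TI}) with $v=J(X)$. Since $\E[u][v]\le\sqrt{e(r')e(1)}$, we obtain
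\[
|e(r)-e(0)|\le62\,\epsilon\,e^*=e^*/2 .
\]
Thus $e^*\le2e(0)$. The same computation with $\phi_1=\partial_{km}U(P_tf)$, $r=1$ and (\ref{TU}) now gives
\begin{equation}\label{err}
\big|\E\langle\nabla^2U(F_t),\Gamma(X)-\overline\Gamma\rangle\big|\le10\,\epsilon\,e^*\le\tfrac5{31}\,e(0).
\end{equation}

\emph{Step 5: conclusion.}
Integration by parts for the Ornstein--Uhlenbeck generator shows that
\[
\frac{\mathrm d}{\mathrm dt}\E U_t(F_t)=\E\langle A-\nabla^2U,\overline\Gamma\rangle-\E\langle\nabla^2U,\Gamma(X)-\overline\Gamma\rangle ,
\]
with $x=F_t$. Note that $e(0)=\E\langle\mathcal I(F_t),\overline\Gamma\rangle$ and $3/16>5/31$. By (\ref{slack}) and (\ref{err}), $\E U_t(F_t)$ is nondecreasing for $\lambda=1/4$ and nonincreasing for $\lambda=-1/4$.

The quantity $\E V_t(F_t)$ tends to $\E\ell(f(X))$ as $t\to0$ and to $\E\ell(\m Z)$ as $t\to\infty$. Using (\ref{UV}) for both values of $\lambda$, we get $|\E\ell(f(X))-\E\ell(\m Z)|\le\frac14\log K$. The theorem follows because $0\le\ell(z)-\max_jz_j\le\log K$. \qed

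\subsection{Proof of Theorem \ref{thclt}}

For a rectangle $\prod_j[a_j,b_j]$, let $\Lambda(x)=\max_j\max(x_j-b_j,a_j-x_j)$, so that the rectangle is $\{\Lambda\le0\}$. Put $\delta_n=n^{-1}\log K+n^{2/q-1}$.

\begin{lemma}\label{lemmain}
Under Assumptions \ref{a1}--\ref{a4}, let $\m L$ be given by (\ref{class}) and let $\m Z$ be its Gaussian counterpart. Then $\sigma_j+\E|L_j-\mu_j|\le C$, and for all rectangles and all $s\in\mathbb R$,
\[
\big|\E(\Lambda(\m L)-s)_+-\E(\Lambda(\m Z)-s)_+\big|\le C\delta_n .
\]
\end{lemma}

\begin{proof}
The function $(\Lambda-s)_+$ is $1$-Lipschitz in the maximum norm, so by (\ref{exp}) we may replace $\m L$ by $f=(f_j)$. Given $\m h$, the variable $(\Lambda(f)-s)_+$ is the maximum of $2K+1$ functions of $\m X$ with Hessians bounded by $C/n$. By Theorem \ref{thcomp}, at a cost $Cn^{-1}\log K$ we may replace $f$ by a conditionally Gaussian vector with mean $m(\m h)=\E_{\m X}f(\m X,\m h)$ and covariance matrix $\Cov_{\m X}f(\m X,\m h)$. It remains to remove the dependence on $\m h$.

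\emph{The mean.} The function $m_j$ is symmetric. Its gradient at $0$ is therefore a multiple of $\m 1$, and its Hessian at $0$ has the form $2\beta_j\m I_n+2\beta_j'\m 1\m 1^\top$. By (\ref{trace}), $|\beta_j|\le C$ and $|\beta_j'|\le C/n$. Multiplying all radii by the same number does not change $\Rh$, so $f_j(\m X,t\m 1)$ is constant in $t$ on $\mathcal G$. Hence the gradient of $m_j$ at $0$ is $O(e^{-cn})$. Taylor's formula and (\ref{trace}) give, uniformly in $j$,
\begin{equation}\label{taylor}
m_j(\m h)=m_j(0)+\beta_j\|\m h\|_2^2+O\Big(e^{-cn}+n^{-1}\big(\textstyle\sum_ih_i\big)^2+\|\m h\|_3^3\Big).
\end{equation}
By (\ref{hmom}), the remainder has expectation $O(n^{1-q/2})$. The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum\xi_i|^r\le2\sum\E|\xi_i|^r$ for independent centered variables and $1\le r\le2$. With $r=q/2$ it gives $\E\big|\|\m h\|_2^2-\E\|\m h\|_2^2\big|\le Cn^{2/q-1}$. Thus
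\[
\E\max_j|m_j(\m h)-\mu_j|\le Cn^{2/q-1}.
\]
Since $\Var_{\m X}f_j\le C$ by (\ref{der}), this also proves the first assertion.

\emph{The covariance.} Let $\m h'$ be an independent copy of $\m h$, and let $\uparrow$ denote increasing rearrangement. For fixed $\m h$, average over $\m h'$ the covariance matrix, with respect to $\m X$, of the vector
$\big(f(\m X,\m h^\uparrow),\m L(\m X,\m h'^\uparrow)\big)\in\mathbb R^{2K}$.
Let $(\m Z',\m Z'')$ be centered Gaussian with the resulting covariance matrix. By permutation invariance, $\m Z'$ has covariance matrix $\Cov_{\m X}f(\m X,\m h)$ and $\m Z''$ has covariance matrix $\boldsymbol\Omega$. By (\ref{der}) and (\ref{exp}),
\[
\Var(Z_j'-Z_j''\mid\m h)\le Cn^{-1}\E_{\m h'}\|\m h^\uparrow-\m h'^\uparrow\|_2^2+Ce^{-cn}.
\]
The Gaussian maximal inequality then gives
\begin{equation}\label{couple}
\E\max_j|Z_j'-Z_j''|\le C\Big\{\frac{\log K}{n}\big(\E\|\m h^\uparrow-\m h'^\uparrow\|_2^2+e^{-cn}\big)\Big\}^{1/2}.
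\end{equation}
Now $\|\m h^\uparrow-\m h'^\uparrow\|_2^2$ is $n/p$ times the squared quadratic Wasserstein distance between the empirical laws of $(\sqrt p\,h_i)$ and $(\sqrt p\,h_i')$. For a law on $\mathbb R$ with bounded $q$th moment, $2<q<4$, the expected squared distance to its empirical law is at most $C(n^{-1/2}+n^{2/q-1})$ by \cite[Theorem 1]{fg}. So (\ref{couple}) is at most $C(n^{-1}\log K\cdot n^{2/q-1})^{1/2}\le C\delta_n$.
\end{proof}

Suppose that, for some number $\omega$ and all rectangles,
\begin{equation}\label{anti}
\Pb(s<\Lambda(\m Z)\le s+r)\le\omega r\qquad(s\in\mathbb R,\ r>0).
\end{equation}
The indicator of $\{\Lambda>0\}$ lies between $r^{-1}\{\Lambda_+-(\Lambda-r)_+\}$ and $r^{-1}\{(\Lambda+r)_+-\Lambda_+\}$. Lemma \ref{lemmain} therefore gives $d(\m L,\m Z)\le C\delta_n/r+\omega r$. Optimizing over $r$, we obtain
\begin{equation}\label{rect}
d(\m L,\m Z)\le C(\omega\delta_n)^{1/2}.
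\end{equation}
Nazarov's inequality \cite{cck} states that if all coordinates of a Gaussian vector $\boldsymbol\zeta\in\mathbb R^k$ have variance at least $c_0^2$, then
$\Pb(\boldsymbol\zeta\le\m w+r\m 1)-\Pb(\boldsymbol\zeta\le\m w)\le r(\sqrt{2\log k}+2)/c_0$
for all $\m w$. Applied to $(\m Z,-\m Z)$, it gives (\ref{anti}) with $\omega=C\sqrt{\log K}$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thex}}

We draw the rescalings at random and then fix one realization. Let $\m M_j=\m I_p+n^{-1}\m V_j\m V_j^\top$, where the $\m V_j$ are independent $p\times n$ standard Gaussian matrices, independent of the data.

Let $\m B_1=\Rh-\E\Rh$. Let $\m B_2$ be a centered Gaussian symmetric matrix with covariance operator $\mathcal C=\E\Cov(\Rh\mid\m h)$. Both matrices have zero diagonal. Writing $\xi_j(\m B)=n^{-1}\tr(\m B\m V_j\m V_j^\top)$, we have $L_j-\mu_j=\xi_j(\m B_1)$, and we may take $Z_j-\mu_j=\xi_j(\m B_2)$. Put $b_n=\tr\mathcal C$ and $s_n^2=2b_n/n$.

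\emph{Step 1: the two matrices agree in the second moment and differ in the third.}
We show that $b_n/n\to y^2$ and that, for $k=1,2$,
\begin{equation}\label{Bfacts}
\Pb(\|\m B_k\|\le C)\to1,\qquad \tr\m B_k^2=b_n+O_P(1),\qquad n^{-1}\tr\m B_k^3=\iota_ky^3+o_P(1),
\end{equation}
where $\iota_1=1$ and $\iota_2=0$.

By regularity, $\Rt$ is $C$-Lipschitz in $(\m Y,\m h)$ for the Frobenius norm. With (\ref{agree}) and (\ref{hmom}), this yields
\begin{equation}\label{Cop}
\|\mathcal C\|\le C/n,\qquad \E\big\|\E[\m B_1\mid\m h]\big\|_2^2\le C .
\end{equation}
By (\ref{agree}), $\|\Rh\|$ is uniformly integrable. So (\ref{opnorm}) implies $\|\m B_1-(\m W-\E\m W)\|=o_P(1)$. The matrix $\m W-\E\m W$ is distributed as $n^{-1}\sum_{i<n}(\m z_i\m z_i^\top-\m R)$ with independent $\m z_i\sim N(0,\m R)$. For $r=2,3$, independence and $\tr\m R=p$ give
\[
\E\tr(\m W-\E\m W)^r=(n-1)n^{-r}\,\E\tr(\m z_1\m z_1^\top-\m R)^r=(1+o(1))\,ny^r .
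\]
The variances of these traces are bounded by the Poincar\'e inequality. Hence $n^{-1}\tr\m B_1^r\to y^r$ in probability. Lemma \ref{lemmain}, with $\m B_0=\E\Rh$, shows that $\tr\m B_1^2=\E\tr\m B_1^2+O_P(1)$. By (\ref{Cop}), $\E\tr\m B_1^2=b_n+O(1)$. This proves the claims for $b_n$ and $\m B_1$.

For $\m B_2$, the bound $\|\mathcal C\|\le C/n$ and a net argument give $\Pb(\|\m B_2\|>C+t)\le e^{-cn(1+t^2)}$. The variable $\tr\m B_2^2$ has mean $b_n$ and variance $2\tr\mathcal C^2\le C$. The variable $\tr\m B_2^3$ has mean zero and variance at most $Cn^{-1}\E\tr\m B_2^4\le C$. This completes (\ref{Bfacts}). We also record that, for an independent copy $\m B_k'$, (\ref{Cop}) gives
\begin{equation}\label{overlap}
\E(\tr\m B_k\m B_k')^2\le C\,\E\|\m B_k'\|_2^2\le Cn .
\end{equation}

\emph{Step 2: the tail for one rescaling.}
Fix $u>0$ and define $x=x_n(u)$ by $2K\,\Pb(N(0,1)>x)=u$. Then $x\sim\sqrt{2\kappa}\,n^{1/3}$. Let $\m B$ be a deterministic sequence of symmetric matrices with
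\[
\tr\m B=0,\qquad\|\m B\|\le C,\qquad|\tr\m B^2-b_n|\le n^{1/4},\qquad n^{-1}\tr\m B^3\to\iota y^3 .
\]
After diagonalizing $\m B$, the variable $\xi_1(\m B)/s_n$ is a sum of $np$ independent centered $\chi_1^2$ variables with coefficients $O(1/n)$. For $|\theta|\le cn$, its cumulant generating function is a convergent power series
\[
\Psi(\theta)=\frac{\theta^2}2\{1+O(n^{-3/4})\}+\frac{k_3\theta^3}6+O\Big(\frac{\theta^4}{n^2}\Big),\qquad
k_3=\frac{8\tr\m B^3}{n^2s_n^3}=\frac{2\sqrt2\,\iota+o(1)}n .
\]
The solution of $\Psi'(\theta)=x$ is $\theta=x+O(n^{-1/3})$. With $\zeta=4\kappa^{3/2}/3$, it follows that
\[
\Psi(\theta)-\theta x=-x^2/2+\iota\zeta+o(1).
\]
Under the law tilted by $\theta$, the summands are again independent shifted $\chi^2_1$ variables with coefficients $O(1/n)$. Their sum has mean $x$ and variance $1+o(1)$, and its Berry--Esseen error is $O(1/n)$. Therefore
\[
\Pb(\xi_1(\m B)>s_nx)=e^{\Psi(\theta)-\theta x}\Big\{\frac{1+o(1)}{x\sqrt{2\pi}}+O(n^{-1})\Big\}=\frac{u\,e^{\iota\zeta}+o(1)}{2K}.
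\]
Adding the same formula for $-\m B$ gives
\begin{equation}\label{tail}
K\,\Pb(|\xi_1(\m B)|>s_nx)\to u\cosh(\iota\zeta).
\end{equation}
Let $\m B'$ be a second such sequence with $\tr\m B\m B'=o(n)$. Then $\tr(\m B\pm\m B')^2=(2+o(1))b_n$, and Chernoff's bound with parameter $x$ gives
\begin{equation}\label{joint}
\Pb\big(|\xi_1(\m B)|>s_nx,\ |\xi_1(\m B')|>s_nx\big)\le\sum_\pm\Pb\big(|\xi_1(\m B\pm\m B')|>2s_nx\big)\le K^{-2+o(1)} .
\end{equation}

\emph{Step 3: fixing the rescalings.}
Let
\[
Q_k(u)=\Pb\Big(\max_j|\xi_j(\m B_k)|\le s_nx_n(u)\ \Big|\ \m V_1,\ldots,\m V_K\Big).
\]
Given $\m B_k$, the variables $\xi_j(\m B_k)$ are i.i.d. So (\ref{Bfacts}) and (\ref{tail}) imply $\E Q_k(u)\to\exp\{-u\cosh(\iota_k\zeta)\}$. Conditioning on $\m B_k$ and an independent copy, and using also (\ref{overlap}) and (\ref{joint}), we see that $\E Q_k(u)^2$ tends to the square of this limit. Hence, in probability,
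\begin{equation}\label{quench}
Q_1(u)\to e^{-u\cosh\zeta},\qquad Q_2(u)\to e^{-u}.
\end{equation}

Since $\log K=o(n)$, with probability tending to one all $\m V_j$ lie in the set $\{\|\m V\|\le(2+\sqrt y)\sqrt n\}$. This gives the stated bound on $\m M_j$. Next, $\sigma_j=\|\mathcal C^{1/2}(n^{-1}\m V_j\m V_j^\top)\|_2$ satisfies $\E\sigma_j^2=s_n^2$, and by (\ref{Cop}) it is a $(C/n)$-Lipschitz function of $\m V_j$ on that set. Extend it to a nonnegative $(C/n)$-Lipschitz function on the whole space, which changes its second moment by $o(1)$. Gaussian concentration and a union bound give $\max_j|\sigma_j-s_n|\to0$ in probability.

By a diagonal argument, we can now choose deterministic $\m V_j$ for which these two properties hold and (\ref{quench}) holds for every rational $u>0$. This proves (1). If $u<-\log(1-\alpha)<u'$ are rational, the limit of $Q_2$ shows that $s_nx_n(u')\le t_\alpha\le s_nx_n(u)$ for large $n$. The limit of $Q_1$ then gives (2). \qed

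\subsection{Proof of Theorem \ref{thtest}}

By (\ref{rect}), we need (\ref{anti}) with $\omega$ independent of $K$. We obtain it from a component common to all the $T_j$. Let $\m E_i=\m x_i\m x_i^\top-\m I_p$ and
\[
U_n=n^{-2}\sum_{i\ne k}\tr(\m E_i\m E_k).
\]
Up to normalization, this is the $U$-statistic used in \cite{caima} to test for an identity covariance matrix.

\begin{lemma}\label{lemfactor}
Under the assumptions of Theorem \ref{thtest}, $\Var U_n\to4y^2$ and, uniformly in $j$,
\[
\E\Cov(T_j,U_n\mid\m h)=4\big(n^{-1}\tr\m R_0\m M_j\big)^2+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\varphi(\m Y,\m d,\m F)=\tr[\{(\mathcal R(\m Y,\m d,\m F)-\m R_0)\m M_j\}^2]$, so that $f_j=\varphi(\m Y,\widehat{\m d},\m F_h)$. By (\ref{trace}), the gradient of $\varphi$ is $C$-Lipschitz for the Frobenius norm. Let $\m c=\E\nabla_{\m d}\varphi(\m Y,0,0)$, which has bounded entries, and define
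\[
r(\m Y)=\varphi(\m Y,\widehat{\m d},\m F_h)-\varphi(\m Y,0,0)-\langle\m c,\widehat{\m d}\rangle .
\]
Since $\widehat{\m d}$ is $C$-Lipschitz in $\m Y$, the chain rule gives
\[
\|\nabla_{\m Y}r\|_2\le C\big\{\|\widehat{\m d}\|_2+\|\m F_h\|_2+\|\nabla_{\m d}\varphi(\m Y,0,0)-\m c\|_2\big\}.
\]
We have $\|\m F_h\|_2\le1+\|\m h\|_2$. Each of the $n+p$ entries of $\widehat{\m d}$ has second moment $O(1/n)$. Each of the $n+p$ entries of $\nabla_{\m d}\varphi(\m Y,0,0)$ is $C$-Lipschitz in $\m Y$, and so has variance $O(1/n)$. The Poincar\'e inequality now gives
\[
\Var_{\m X}r\le Cn^{-1}(1+\|\m h\|_2^2).
\]

On $\mathcal G$, the term $\langle\m c,\widehat{\m d}\rangle$ agrees with a sum of quadratic polynomials in single columns $\m x_i$. Such a sum is uncorrelated with $U_n$, because $\E[U_n\mid\m x_i]=0$. Also on $\mathcal G$,
\[
\varphi(\m Y,0,0)=n^{-2}\sum_{i,k}\tr(\m E_i\m N\m E_k\m N),\qquad\m N=\m G^\top\m M_j\m G .
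\]
For symmetric $\m A,\m A'$ we have $\E[\tr(\m E_1\m A)\tr(\m E_1\m A')]=2\tr\m A\m A'$. So the covariance of the last sum with $U_n$ equals
\[
\frac{4(n-1)}{n^3}\,\E\tr(\m N\m E_2\m N\m E_2)=\frac{4(n-1)}{n^3}\big\{(\tr\m N)^2+\tr\m N^2\big\}.
\]
Taking $\m N=\m I_p$ gives $\Var U_n$. The event $\mathcal G^c$ contributes $O(e^{-cn})$ to all these covariances, and $\tr\m N=\tr\m R_0\m M_j$. Averaging over $\m h$ completes the proof.
\end{proof}

Let $(\m Z,Z_0)$ be the Gaussian counterpart of $(\m T,U_n)$, and let $\xi=Z_0/(\Var Z_0)^{1/2}$. Write $Z_j=\gamma_j\xi+Z_j'$, with $\m Z'$ independent of $\xi$. Since $\tr\m R_0\m M_j\ge p/C_1$, Lemma \ref{lemfactor} gives $\sigma_j\ge\gamma_j\ge c$ for all $j$.

Given $\m Z'$, the function $\max_j(Z_j-b_j)$ increases in $\xi$ with slope at least $c$, and $\max_j(a_j-Z_j)$ decreases with slope at most $-c$. Thus the event $\{s<\Lambda(\m Z)\le s+r\}$ confines $\xi$ to two intervals of length at most $r/c$. Hence (\ref{anti}) holds with $\omega=C$, and (\ref{rect}) proves (1).

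The acceptance region of (\ref{test}) is a rectangle of Gaussian probability $1-\alpha$, so the first claim in (2) follows. Now let $\m Z^*\sim N(\boldsymbol\mu^*,\boldsymbol\Omega^*)$ be the counterpart under another radial law with the same $\tau$. The numbers $m_j(0)$ and $\beta_j$ in (\ref{taylor}) do not depend on the radial law. By (\ref{hmom}), both $\mu_j$ and $\mu_j^*$ equal $m_j(0)+\beta_j\tau/y+o(1)$, uniformly in $j$. In (\ref{couple}), draw $\m h'$ from the other law and use $\E\|\m h\|_2^2+\E\|\m h'\|_2^2\le C$. Then Lemma \ref{lemmain} holds for $\m Z^*$ with error $C\delta_n+C(n^{-1}\log K)^{1/2}+o(1)=o(1)$. Since $\m Z^*$ also satisfies (\ref{anti}) with $\omega=C$, we conclude that $d(\m T,\m Z^*)\to0$. \qed

\subsection{Proof of Theorem \ref{thfail}}

In this proof $c$ and $C$ do not depend on $\eta$, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed. With $\m B=\Rh-\m R_0$ we have
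\begin{equation}\label{rankone}
T_j=T_1+2\eta\,\m v_j^\top\m B^2\m v_j+\eta^2(\m v_j^\top\m B\m v_j)^2 .
\end{equation}
We shall see that the last term is negligible for the Gaussian counterpart, although its maximum over $j$ is of order $\eta^2$.

Since $\tr\m R_0=p$ and $\|\m R_0\|\le C_0$, at least $p/(2C_0)$ eigenvalues of $\m R_0$ are at least $1/2$. Fix $0<\delta<\min\{1,\kappa/3,y/(3C_0)\}$, and let $\mathcal V$ be spanned by the leading $k=\lfloor\delta n\rfloor$ eigenvectors. Let $\m v_2,\ldots,\m v_K$ be a $\frac14$-net of the unit sphere of $\mathcal V$ with at most $9^k$ points. Then $\log K\le3\delta n\le\kappa n$.

\emph{The critical value.}
Let $\widetilde{\m B}=\Rt-\m R_0$. For a unit vector $\m v$, both $\m v^\top\widetilde{\m B}\m v$ and $\m v^\top\widetilde{\m B}^2\m v$ are bounded and $Cn^{-1/2}$-Lipschitz in $\m X$. By (\ref{opnorm}) and (\ref{agree}), $\sup_{\m v}\E(\m v^\top\widetilde{\m B}\m v)^2\to0$. The Poincar\'e inequality gives
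\[
\E\Var(\m v^\top\widetilde{\m B}^2\m v\mid\m h)\le\frac Cn,\qquad
\E\Var\big((\m v^\top\widetilde{\m B}\m v)^2\mid\m h\big)\le\frac Cn\,\E(\m v^\top\widetilde{\m B}\m v)^2=o(n^{-1}).
\]
By (\ref{rankone}) and (\ref{exp}), uniformly in $j$,
\[
\mu_j-\mu_1\le C\eta+o(1),\qquad \Var(Z_j-Z_1)\le\{C\eta^2+o(1)\}/n .
\]
In particular $\sigma_j=\sigma_1+o(1)$. Theorem \ref{thtest} and Lemma \ref{lemmain}, applied to the rescaling $\m I_p$, give $c\le\sigma_1\le C$. The Gaussian maximal inequality yields $\E\max_j|Z_j-\mu_j|\le C(1+\eta)$. By Markov's inequality,
\begin{equation}\label{crit}
t_\alpha\max_j\sigma_j\le C(1+\eta)/\alpha .
\end{equation}

\emph{The statistic.}
By (\ref{opnorm}), the compression of $\m B$ to $\mathcal V$ equals $\m D^{1/2}(\m W_k-\m I_k)\m D^{1/2}+o_P(1)$ in norm. Here $\m D\succeq\frac12\m I_k$, and $n\m W_k$ is Wishart with scale matrix $\m I_k$ and $n-1$ degrees of freedom. The largest eigenvalue of $\m W_k-\m I_k$ tends to $2\sqrt\delta+\delta$. So the compression has norm at least $\sqrt\delta$ with probability tending to one. On that event the net gives $\max_j|\m v_j^\top\m B\m v_j|\ge\sqrt\delta/2$. Since $\m v_j^\top\m B^2\m v_j\ge0$, we obtain
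\[
\max_j(T_j-\mu_j)\ge\frac{\eta^2\delta}4-C\eta-|T_1-\mu_1|-o(1).
\]
By Lemma \ref{lemmain}, $\E|T_1-\mu_1|\le C$. If $\eta$ is a sufficiently large constant, the right side exceeds the bound in (\ref{crit}) with probability at least $(1+\gamma)/2$ for all large $n$. This proves the theorem. \qed

\end{document}
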